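# Sharp Bounds for Perceptron Learning of the Separable Part of a Non-Separable Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Roychowdhury, Siu and Kailath divided a finite training set into *separable* and *non-separable* vectors, and proved that the perceptron makes only finitely many updates on the separable ones. We determine how many. If the separable vectors have length at most $R$ and margin $\gamma$, a run from the origin uses them at most $(R^2+2RM)/\gamma^2$ times, where $M$ depends on the non-separable vectors alone. The separable vectors may be infinite in number and may span an infinite-dimensional space. For every set of non-separable vectors we characterize the exact asymptotic worst case as $\gamma\to0$. For Boolean inputs in dimension $d$ the worst case is $d^{d}2^{-\Theta(d)}$, whereas the best earlier bound we know is $d^{O(d^2)}$. For cyclic presentation we obtain a polynomial bound that is optimal up to a constant factor. Finally, we show that a cyclic run can fail to identify the non-separable vectors, while a random run identifies them almost surely.

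## 1 Introduction

The perceptron learning algorithm looks for a weight vector that has a positive inner product with every vector of a training set. If the vectors have length at most $R$ and can be separated with margin $\gamma$, Novikoff's theorem [11] limits the number of updates to $R^2/\gamma^2$. Neither the dimension nor the number of vectors appears in this bound.

On a linearly non-separable set the algorithm does not terminate. Roychowdhury, Siu and Kailath [12] showed that it still converges on part of the set. They call a vector separable if it takes part in no vanishing positive combination of the inputs. Their main result [12, Theorem 6] is that the number $l_1$ of updates on separable vectors is finite.

Their proof bounds $l_1$ by the largest length of the weight vector divided by a margin. That length is finite by the perceptron cycling theorem of Block and Levin [3]. Explicit estimates for it were given by Amaldi and Hauser [2], by Czerwiński et al. [4] in the language of vector balancing, and by Harks [7] for approximately greedy selection rules. All of them depend on the geometry of the entire training set. For example, the estimate of [4] is exponential in the dimension and diverges as two separable vectors become nearly parallel. Mistake bounds based on the hinge loss [5, 10] are free of the dimension, but they count all updates and grow with the length of the run.

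We prove a bound of Novikoff's form for $l_1$. The non-separable vectors enter through one number, and the separable vectors enter only through $R$ and $\gamma$. We then establish the worst case in three settings: (1) a prescribed set of non-separable vectors, (2) Boolean inputs, and (3) cyclic presentation.

Section 2 fixes notation and recalls the earlier results, and Section 3 summarizes the new ones. Section 4 studies the non-separable vectors in isolation. Section 5 proves the main theorem and the first two worst-case results. Section 6 treats cyclic and random presentation, and Section 7 lists what remains open.

## 2 Definitions and Background

Labels and thresholds are absorbed into the input vectors, which we take to be nonzero. The algorithm starts from a weight vector $w_0$ and *tests* input vectors in some order. If the tested vector $x$ satisfies $\langle w,x\rangle\le0$, it makes the *update* $w\leftarrow w+x$. Unless stated otherwise, the order is arbitrary and $w_0=0$.

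**Definition 1** A *core* is a finite set $N$ of vectors such that $\sum_{x\in N}q_xx=0$ for some coefficients $q_x>0$. A training set $S=N\cup P$ in a real inner product space has *type* $(N,R,\gamma)$, where $R,\gamma>0$, if $N$ is a core and there is a unit vector $u$ with
$$\langle u,x\rangle=0\quad(x\in N),\qquad \langle u,x\rangle\ge\gamma\ \text{ and }\ \|x\|\le R\quad(x\in P).$$
The vectors of $P$ are *separable* and those of $N$ are *non-separable*. The number of updates that use vectors of $P$ is denoted by $l_1$.

**Remark 1** Every finite training set has this form, and the terminology agrees with that of [12]; see Theorem 2 and Remark 5 there. Ji and Telgarsky [9] use the same decomposition for logistic regression. Definition 1 also allows $P$ to be infinite.

Put $V=\operatorname{span}N$, $r=\dim V$ and $R_N=\max_{x\in N}\|x\|$. We write a weight vector as $w=v+p$, with $v\in V$ and $p\perp V$. In a run from the origin, after $l$ updates on $P$,
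$$\gamma l\le\langle u,w\rangle\le\|p\|. \tag{1}$$

If $N$ is nonempty, the origin is interior to $\operatorname{conv}N$ relative to $V$. Let $\rho>0$ be the radius of the largest ball of $V$ about the origin inside $\operatorname{conv}N$. Then
$$\text{for each }v\in V\text{ some }x\in N\text{ satisfies }\langle v,x\rangle\le-\rho\|v\|. \tag{2}$$

Our benchmark is the following. Let $S\subset\mathbb R^d$ be a finite set of unit vectors. Let $\delta$ be the least nonzero distance from a vector of $S$ to a subspace spanned by vectors of $S$. By [4, Theorem 2], $\|w\|\le(2/\delta)^{d-1}$ throughout any run. The argument of [12], which is inequality (1), then gives
$$l_1\le (2/\delta)^{d-1}/\gamma. \tag{3}$$
For inputs in $\{0,1\}^d$, the bound on $\|w\|$ obtained in [4] is $d^{d^2/2+o(d^2)}$.

**Definition 2** Let $T$ be a finite set of vectors. A *relaxed move* is a step
$$z\mapsto z'=z+\alpha x,\qquad x\in T,\quad \alpha\ge0,\quad \langle z',x\rangle\le\|x\|^2 .$$
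The *relaxed radius* $M(T)$ is the supremum of $\|z\|$ over the points reachable from $0$ by relaxed moves. The *ordinary radius* $M_0(T)$ is the corresponding supremum for perceptron updates.

An update is a relaxed move, so $M_0(T)\le M(T)$. Closure under relaxed moves is a one-sided form of the "$T$-projective" property of [4]. We abbreviate $M=M(N)$ and $M_0=M_0(N)$. Both are finite by Lemma 1 below.

## 3 Summary of Results

The main result is as follows.

**Theorem 1** On a training set of type $(N,R,\gamma)$, every run from any $w_0$ satisfies
$$l_1\le\frac{R^2+2RM}{\gamma^2}+\frac{2\|w_0\|}{\gamma},\qquad \sup\|w\|\le\|w_0\|+M+\frac{R^2+2RM}{\gamma}.$$

For an empty core, $M=0$ and this is Novikoff's theorem. The second inequality is a cycling theorem that also holds for infinite $P$ in infinite dimension. The proof splits the weight vector into two parts. One part makes relaxed moves on $N$ and never receives a separable vector. The other can grow only when a separable vector is used.

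**Remark 2** For unit vectors and $r\ge1$, Lemma 1 gives $M\le(2/\delta)^{r-1}$. Hence
$$l_1\le 3(2/\delta)^{r-1}/\gamma^2,$$
where $\delta$ may now be computed from $N$ alone. Suppose instead that we keep the $\delta$ of the whole set. The best margin satisfies $1/\gamma\le(d-r)/\delta$, by (7) below. Our bound is therefore at most $\frac32(d-r)(2/\delta)^{r}/\gamma$, so the exponent $d-1$ of (3) is replaced by the rank of the core.

The remaining results show how sharp Theorem 1 is and what the order of presentation changes.

1. *Every core* (Theorem 2). As $\gamma\to0$, the worst value of $l_1$ is asymptotic to $(R^2+g)/\gamma^2$. The constant $g$ is given by an extremal problem inside $V$, and $RM_0\le R^2+g\le R^2+2RM$. The coefficient 2 in Theorem 1 cannot be lowered.

2. *Boolean inputs* (Theorem 3). The worst value of $l_1$ over subsets of $\{\pm1\}^d$ is $d^d2^{-\Theta(d)}$. For $d$ a power of two it is $(d/4)^d2^{o(d)}$. The lower bounds come from linearly separable sets, so at this precision non-separability costs nothing in the worst case.

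3. *Cyclic presentation* (Theorem 4). For a list of $m$ vectors of length at most $R$, we have $l_1\le 6mR^3/(\rho\gamma^2)$. This is optimal up to an absolute constant.

4. *Identification* (Example 4 and Theorem 5). The discussion after Theorem 6 of the report [12] asserts that every non-separable vector is used infinitely often. This is false for cyclic presentation and true almost surely for random presentation.

## 4 Analysis of the Non-Separable Vectors

We first bound the relaxed radius. The sublevel sets of the potential used below are intersections of Euclidean cylinders, a device due to Amaldi and Hauser [2]. We choose the radii by means of volumes, which is what Boolean inputs require. The *volume* of linearly independent vectors is the square root of their Gram determinant.

**Lemma 1** Let $T$ be a finite set of vectors of length at most $R$, spanning a space of dimension $n$. Let $D$ be the least volume of a basis of that space chosen from $T$. Then $M(T)\le nR^{n+1}/D$.

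**Proof:** Call a subspace a *flat* if it is spanned by a subset of $T$. For a flat $W$ of dimension $k$, let $D_W$ be the least volume of a basis of $W$ chosen from $T$, with $D_{\{0\}}=1$. Put $a_W=kR^{k+1}/D_W$.

Suppose $x\in T$ is at distance $h>0$ from $W$, and let $W'=W+\mathbb Rx$. Since $D_{W'}\le hD_W$ and $D_W\le R^k$,
$$a_{W'}\ge\frac{(k+1)R^{k+2}}{hD_W}\ge\frac{Ra_W+R^2}{h}\ge a_W. \tag{4}$$

Define
$$\Phi(z)=\max_W\big(\operatorname{dist}(z,W)^2+a_W^2\big),$$
where $W$ ranges over the flats. Then $\Phi(z)\ge\|z\|^2$, and $\Phi(0)=(nR^{n+1}/D)^2$ by (4). It suffices to show that a relaxed move $z'=z+\alpha x$ does not increase $\Phi$.

Let $W$ be a flat of largest dimension among those attaining the maximum at $z'$. We show that $\operatorname{dist}(z',W)\le\operatorname{dist}(z,W)$, which implies $\Phi(z')\le\Phi(z)$.

This is clear if $x\in W$. Otherwise write $x=x_W+hf$, where the subscript denotes projection onto $W$, $h>0$, and $f\perp W$ is a unit vector. Put $t=\langle z',f\rangle$. If $t\le0$, then
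$$\operatorname{dist}(z,W)^2-\operatorname{dist}(z',W)^2=(t-\alpha h)^2-t^2\ge0 .$$

It remains to exclude $t>0$. Comparing $W$ with the flat $\{0\}$ gives $\|z'_W\|\le a_W$. Hence
$$ht=\langle z',x\rangle-\langle z'_W,x_W\rangle\le R^2+a_W\sqrt{R^2-h^2}.$$
If $t>0$, the triangle inequality in the plane and (4) give
$$\sqrt{a_W^2+t^2}\le\sqrt{a_W^2+\frac{a_W^2(R^2-h^2)}{h^2}}+\frac{R^2}{h}=\frac{Ra_W+R^2}{h}\le a_{W'} .$$
Since $\operatorname{dist}(z',W')^2=\operatorname{dist}(z',W)^2-t^2$, the larger flat $W'$ also attains the maximum. This contradicts the choice of $W$. □

For integer vectors the two radii are comparable.

**Lemma 2** If $N\subset\mathbb Z^d$, then $M\le R_N^2M_0$.

**Proof:** Let $\Omega$ be the set of weight vectors reachable from $0$ by updates on $N$, and let $K=\operatorname{conv}\Omega$. Take $x\in N$ and a convex combination $z=\sum_i\mu_iw_i$ of points of $\Omega$.

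Update each $w_i$ with $x$ as long as this is allowed. We obtain points $w_i+k_ix\in\Omega$, with $k_i\ge0$, whose inner products with $x$ are positive integers. With $k=\sum_i\mu_ik_i$ we therefore have $z+kx\in K$ and $\langle z+kx,x\rangle\ge1$.

By convexity, $K$ contains $z+\alpha x$ whenever $\alpha\ge0$ and $\langle z+\alpha x,x\rangle\le1$. Thus $R_N^2K$ contains $0$ and is closed under relaxed moves. □

## 5 Behavior of the Perceptron under Arbitrary Presentation

**Theorem 1** On a training set of type $(N,R,\gamma)$, with $Q=R^2+2RM$, every run from any $w_0$ satisfies
$$l_1\le Q/\gamma^2+2\|w_0\|/\gamma,\qquad \sup\|w\|\le\|w_0\|+M+Q/\gamma .$$

**Proof:** We maintain a decomposition $w=z+e$ in which $z$ is reachable from $0$ by relaxed moves on $N$. In particular, $z\in V$ and $\|z\|\le M$. Initially $z=0$ and $e=w_0$.

*An update with $x\in N$.* Let $\beta$ minimize $\|e+\beta x\|$ over $[0,1]$, and set
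$$e'=e+\beta x,\qquad z'=z+(1-\beta)x .$$
Then $\|e'\|\le\|e\|$. If $\beta=1$, the point $z$ does not move. If $\beta<1$, minimality gives $\langle e',x\rangle\ge0$, and so
$$\langle z',x\rangle=\langle w+x,x\rangle-\langle e',x\rangle\le\|x\|^2 .$$
Thus $z\mapsto z'$ is a relaxed move.

*An update with $x\in P$.* Set $z'=z$ and $e'=e+x$. From $\langle w,x\rangle\le0$ we get $\langle e,x\rangle\le-\langle z,x\rangle\le MR$. Hence $\|e'\|^2\le\|e\|^2+Q$.

At any moment when $l$ updates on $P$ have been made, we therefore have $\|e\|^2\le\|w_0\|^2+lQ$. Since $u\perp z$, we also have
$$\|e\|\ge\langle u,e\rangle=\langle u,w\rangle\ge\gamma l-\|w_0\| .$$
If $\gamma l\le\|w_0\|$, the first claim holds. Otherwise squaring gives $\gamma^2l^2-2\gamma l\|w_0\|\le lQ$, which again yields the first claim.

Substituting this bound on $l$ gives $\|e\|^2\le(\|w_0\|+Q/\gamma)^2$. The second claim follows from $\|w\|\le\|z\|+\|e\|$. □

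### 5.1 The Exact Worst Case for a Given Core

Fix a nonempty core $N$ and $R>0$. Let $L(\gamma)$ be the largest value of $l_1$ over all runs from the origin on all training sets of type $(N,R,\gamma)$, in any space containing $V$.

Seen from $V$, an update on $P$ is a displacement of length less than $R$. This suggests the following definition.

**Definition 3** A *kick* is a step $v\mapsto v+y$ in $V$ with $\|y\|<R$. Its *gain* is $\|v\|^2-\|v+y\|^2$. A *loop* is a finite sequence of kicks and perceptron updates on $N$ that leads from $0$ to $0$ and contains at least one kick. Its *value* is the average gain of its kicks. Let $g$ be the supremum of the values of all loops.

A single zero kick is a loop, so $g\ge0$.

**Theorem 2** For every nonempty core $N$ and every $R>0$,
$$\lim_{\gamma\to0}\gamma^2L(\gamma)=R^2+g,\qquad \max\{R^2,RM_0\}\le R^2+g\le R^2+2RM .$$
The limit is approached by finite training sets in dimension $r+3$. Moreover, $L(\gamma)\le(R^2+g)/\gamma^2+c$ for all $\gamma$, where $c=\lfloor R_N^2/(\rho R)\rfloor+1$.

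**Proof:** *Lower bound on $L$.* Fix a loop of value $g'\ge0$ and a number $\varepsilon\in(0,1)$. Consider the sequence consisting of $J$ zero kicks followed by endless repetitions of the loop. The integer $J$ is chosen below.

Number the kicks $t=0,1,\dots$, and let kick $t$ take $v_t$ to $v_t+y_t$ with gain $G_t$. There are constants $C,b>0$, independent of $J$, such that for all sufficiently small $\gamma$,
$$|\langle v_t,y_t\rangle|\le C,\qquad b_t:=\sqrt{R^2-\gamma^2-\|y_t\|^2}\ge b,$$
and
$$\sum_{s<t}G_s\ge g'(t-J)-C\quad\text{for }t\ge J .$$

We realize an initial part of this sequence as a run in the orthogonal sum $V\oplus\mathbb R\oplus\mathbb R^2$. The updates on $N$ are kept. Kick $t$ is replaced by an update with
$$x_t=(y_t,\gamma,\xi_t),\qquad \|\xi_t\|=b_t .$$
This vector has length $R$ and margin $\gamma$ with respect to $u=(0,1,0)$.

Just before that update the weight is $w=(v_t,\gamma t,q_t)$, where $q_t=\sum_{s<t}\xi_s$. We can choose the direction of $\xi_t$ so that $\langle w,x_t\rangle=0$, which makes the update legal, provided that
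$$b\|q_t\|\ge|\gamma^2t+\langle v_t,y_t\rangle| . \tag{5}$$
If this has been done for all earlier kicks, each of them increased $\|w\|^2$ by exactly $R^2$. Therefore
$$\|q_t\|^2=tR^2+\sum_{s<t}G_s-\gamma^2t^2 . \tag{6}$$

Put $C'=R^2+g'+C$, and fix $J$ with $JR^2-C>(C'/b)^2$. Let $t^*=(1-\varepsilon)(R^2+g')/\gamma^2$. We check (5) inductively for all $t\le t^*$ when $\gamma$ is small.

For $t<J$, condition (5) reads $b\sqrt{tR^2-\gamma^2t^2}\ge\gamma^2t$, which holds for small $\gamma$. For $J\le t\le t^*$, the right side of (5) is at most $C'$, while (6) gives
$$\|q_t\|^2\ge F(t):=tR^2+g'(t-J)-C-\gamma^2t^2 .$$
The function $F$ is concave. For small $\gamma$ we have $F(J)>(C'/b)^2$, and
$$F(t^*)=\varepsilon(R^2+g')t^*-g'J-C\to\infty\quad\text{as }\gamma\to0 .$$
So (5) holds on the whole range, and $L(\gamma)\ge t^*$.

Since the loop and $\varepsilon$ were arbitrary, $\liminf\gamma^2L(\gamma)\ge R^2+g$. Theorem 1 now shows that $g\le2RM$.

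*Upper bound on $L$.* Take a finite run with $l\ge1$ updates on $P$, and project it onto $V$. Updates on $N$ remain legal updates. Updates on $P$ become kicks, because their projections have length at most $\sqrt{R^2-\gamma^2}$.

An update on $P$ increases $\|w\|^2$ by at most $R^2$. It therefore increases $\|p\|^2$ by at most $R^2$ plus the gain of its kick. Updates on $N$ leave $p$ unchanged. By (1),
$$\gamma^2l^2\le lR^2+G,$$
where $G$ is the total gain of the $l$ kicks.

We extend the projected sequence to a loop. While $\|v\|>R_N^2/\rho$, property (2) supplies an update on $N$ that lowers $\|v\|^2$ by at least $R_N^2$. Once $\|v\|\le R_N^2/\rho$, we return to $0$ by $c$ equal kicks, all of nonnegative gain.

Hence $G\le g(l+c)$, and $\gamma^2l\le R^2+g+gc/l$. If $l\ge(R^2+g)/\gamma^2$, the last term is at most $c\gamma^2$. In either case $l\le(R^2+g)/\gamma^2+c$.

*Lower bound on $g$.* Let $z$ be reachable from $0$ by updates on $N$. Return from $z$ to $0$ by $\lfloor\|z\|/R\rfloor+1$ equal kicks. Their gains sum to $\|z\|^2$, so
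$$g\ge\frac{R\|z\|^2}{\|z\|+R}\ge R\|z\|-R^2 .$$
Taking the supremum over $z$ gives $R^2+g\ge RM_0$. □

**Remark 3** By Lemma 2 and Theorem 2, the constant $R^2+2RM$ is within a factor $1+2R_N^2$ of the exact constant for *every* integer core.

**Example 1** The coefficient 2 is optimal. On the real line let $N=\{a,-\varepsilon\}$, where $a/R$ and $R/\varepsilon$ are positive integers. Relaxed moves stay in $[-\varepsilon,a]$, so $M=a$. Update from $0$ to $a$, kick by $-(R-\varepsilon)$, and return to $0$ by updates with $-\varepsilon$. This loop has value $a^2-(a-R+\varepsilon)^2$. Thus $R^2+g\ge2RM-o(1)$ as $\varepsilon\to0$, and $M/R$ can be arbitrarily large.

**Example 2** For real cores, Theorem 1 fails if $M$ is replaced by a constant multiple of $M_0$. Let $N=\{(1,\eta),(-1,\eta),(0,-1)\}$ with $0<\eta\le\frac12$, and let $R=1$. The set
$$\big(\{0\}\times[-1,2\eta]\big)\cup\big(\{\pm1\}\times[-1,\eta]\big)$$
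is closed under updates, so $M_0\le\sqrt2$.

After a kick to $(\frac12,0)$, however, the first two vectors can be used alternately until the second coordinate exceeds $1/(2\eta)$. Return from the resulting point $z$ by $\lfloor\|z\|\rfloor+1$ equal kicks. This gives
$$g\ge\frac{\|z\|^2-\frac14}{\|z\|+2}\ge\frac1{2\eta}-2 .$$

### 5.2 Integer and Boolean Inputs

Let $\chi(d)$ be the largest absolute value of an entry of the inverse of an invertible $d\times d$ matrix with entries $\pm1$. Extending a construction of Håstad [8], Alon and Vu [1] proved that
$$\chi(d)\ge d^{d/2}2^{-2d-o(d)}\ \text{ for all }d,\qquad \chi(d)\ge d^{d/2}2^{-d-o(d)}\ \text{ for }d\text{ a power of two}.$$

**Theorem 3** If $S\subset\mathbb Z^d$ consists of vectors of length at most $R$, then $l_1\le d^2R^{2d}$. If $B(d)$ is the largest value of $l_1$ over all runs on subsets of $\{\pm1\}^d$, then for $d\ge4$,
$$\chi(d)^2\le B(d)\le4d^2(d/4)^d .$$
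In particular $B(d)=d^d2^{-\Theta(d)}$, and $B(d)=(d/4)^d2^{o(d)}$ along powers of two.

**Proof:** *Upper bounds.* Assume $P\ne\emptyset$. Choose $\lambda$ so that any $k$ independent vectors of $S$ have volume at least $R^k/\lambda$, for $1\le k\le d$.

For integer vectors the volume is at least 1, so $\lambda=R^d$ works. For $\pm1$ vectors some $k\times k$ minor is a nonzero multiple of $2^{k-1}$. The volume is then at least $2^{k-1}$ by the Cauchy–Binet formula. So for $R=\sqrt d$ and $d\ge4$ we may take $\lambda=2(\sqrt d/2)^d$.

Lemma 1, applied to $S$, gives $\|w\|\le dR\lambda$.

To estimate the margin, let $\bar x$ be the projection of $x$ onto $V^\perp$. Let $\gamma u$, with $\|u\|=1$, be the point of $\operatorname{conv}\{\bar x:x\in P\}$ nearest the origin. Then $\gamma>0$, $u\perp V$, and $\langle u,x\rangle\ge\gamma$ on $P$.

Write $\gamma u$ as a convex combination, with positive weights, of affinely independent points $\bar x_1,\dots,\bar x_s$. These points lie on the hyperplane $\langle u,\cdot\rangle=\gamma$, so they are linearly independent and $s\le d-r$. The vector $u/\gamma$ is the sum of the dual basis in their span. Consequently
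$$\frac1\gamma\le\sum_{i=1}^s\frac1{h_i},\qquad h_i=\operatorname{dist}\big(x_i,\;V+\operatorname{span}\{x_j:j\ne i\}\big). \tag{7}$$

A basis of $V$ chosen from $N$, together with $x_1,\dots,x_s$, has volume at least $R^{r+s}/\lambda$ and at most $h_iR^{r+s-1}$. Thus $h_i\ge R/\lambda$ and $1/\gamma\le d\lambda/R$. By (1), $l_1\le d^2\lambda^2$, which gives both upper bounds.

*Lower bound.* Let $A$ attain $\chi(d)$, and let $y$ be a column of $A^{-1}$ containing an entry of that size. Changing signs of columns of $A$, we may assume $y\ge0$. The convex hull of the columns of $A$ misses the origin. It contains $Ay/\|y\|_1$, which has length at most $1/\chi(d)$.

Its point nearest the origin is therefore $\gamma u$, with $\|u\|=1$ and $0<\gamma\le1/\chi(d)$. Write $\gamma u=\sum_i\mu_ix_i$ as a convex combination of columns with all $\mu_i>0$, and take these $x_i$ as the training set. Each satisfies $\langle u,x_i\rangle=\gamma$.

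Run the algorithm until no update is possible, which takes finitely many updates by Novikoff's theorem. The final weight has $\langle w,x_i\rangle\ge1$ for all $i$, by integrality. Hence
$$1\le\langle w,\gamma u\rangle=\gamma^2l_1 ,$$
and $l_1\ge\chi(d)^2$. □

## 6 Behavior under Cyclic and Random Presentation

### 6.1 A Polynomial Bound for Cyclic Presentation

An arbitrary order can neglect part of the core for a long time. If this is forbidden, the relaxed radius can be replaced by a quantity of order $\tau R^2/\rho$, where $\tau$ is the length of a pass.

**Theorem 4** Let $S$ have type $(N,R,\gamma)$, with $N\neq\emptyset$ and $R_N\le R$. Suppose the run consists of consecutive *passes*, each of which tests every vector of $N$ and makes at most $\tau$ updates. Then
$$l_1\le\frac{6\tau R^3}{\rho\gamma^2}.$$

**Proof:** Let $H=3\tau R^2/(2\rho)$ and
$$\Psi(w)=\|p\|^2+\max\{\|v\|^2,H^2\}.$$
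We claim that a pass with $k$ updates on $P$ increases $\Psi$ by at most $kE$, where $E=R^2+2R(H+\tau R)$. Let $v^*$ be the value of $v$ at the end of the pass. Throughout the pass, $\|v-v^*\|\le\tau R$.

Suppose $\|v^*\|\le H$. Then the second term of $\Psi$ has not increased. An update with $x\in P$ has $\langle p,x\rangle\le-\langle v,x\rangle\le R(H+\tau R)$, so it increases $\|p\|^2$ by at most $E$. The claim follows in this case.

Suppose $\|v^*\|>H$. By (2), some $x\in N$ has $\langle v^*,x\rangle\le-\rho H$. When this vector was tested,
$$\langle w,x\rangle\le-\rho H+\tau R^2=-\tau R^2/2 .$$
So it caused an update, which changed $\|w\|^2$ by at most $R^2-\tau R^2$. Each of the at most $\tau-1$ other updates increased $\|w\|^2$ by at most $R^2$. Hence the pass did not increase $\|w\|^2$. Since $\Psi=\|w\|^2$ at its end and $\Psi\ge\|w\|^2$ at its start, it did not increase $\Psi$ either.

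Now $\Psi(0)=H^2$ and $\Psi\ge\|p\|^2+H^2$. At the end of any pass, with $l$ updates on $P$ made so far, (1) gives $\gamma^2l^2\le lE$. Finally, since $\rho\le R$,
$$E=R^2+3\tau R^3/\rho+2\tau R^2\le6\tau R^3/\rho .\qquad\square$$

**Example 3** The bound is optimal up to an absolute constant. Let $n\ge1$, $0<\sigma\le\frac13$, $0<\gamma\le1$ and $\eta=\sigma/n$. Present cyclically the following list of $\tau=2n+4$ vectors:
$$(1,0,0),\quad \underbrace{(-2,\eta,0),\ (2,\eta,0)}_{\text{this pair }n\text{ times}},\quad (0,-\sigma,0),\quad(0,\sigma,0),\quad(0,-1,\gamma).$$
Only the last vector is separable, and we may take $R=3$. The convex hull of the core contains $(\pm1,0,0)$ and $(0,\pm\sigma,0)$, and $\sigma/2\le\rho\le\sigma$.

Write $w=(a,h,\gamma l)$. The last vector causes an update exactly when $h\ge\gamma^2l$, and then lowers $h$ by 1. The other vectors raise $h$ by at most $3\sigma\le1$ in a pass. By induction, $h\le\gamma^2l$ at the end of each pass, and $h\le\gamma^2l+1$ at all times.

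Suppose $\gamma^2l_1\le1/\eta$. Then $\eta h\le2$ always. The first test sets $a=1$. From then on every test of $(\mp2,\eta,0)$ causes an update, with $a$ alternating between $1$ and $-1$. Once the last vector stops being used, $h$ therefore grows by at least $\sigma$ per pass. This contradicts the bound on $h$. Hence
$$l_1>\frac{n}{\sigma\gamma^2}\ge\frac{\tau}{12\rho\gamma^2}.$$

### 6.2 Identifying the Non-Separable Vectors

A vector that has been used more often than Theorem 1 allows is certainly non-separable. However, a non-separable vector need not be used often.

**Example 4** Present cyclically
$$x_1=(2,0),\quad x_2=(-1,2),\quad x_3=(0,-4),\quad x_4=(1,2).$$
All four vectors are non-separable, since $x_1+3x_2+2x_3+x_4=0$. After the first update the weight repeats the cycle
$$(2,0)\to(1,2)\to(1,-2)\to(2,0).$$
Each of these weights has a positive inner product with $x_1$. So $x_1$ is used once, and the procedure proposed after Theorem 6 of [12] declares it separable.

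Random presentation removes this defect. The argument is of the kind used by Gallant [6] for the pocket algorithm: with positive probability, the tests stay inside a chosen separable subset until that subset has been learned.

**Theorem 5** Let $S$ be finite. Suppose that at each test, conditionally on the past, each vector is chosen with probability at least $\pi>0$. Then, almost surely, the vectors used infinitely often are exactly the non-separable ones.

**Proof:** Theorem 1 handles the separable vectors and bounds $\|w\|$ by a deterministic constant.

Let $x\in N$. Since $N$ is a core, Carathéodory's theorem gives $-x=\sum_ic_ix_i$ with $c_i>0$ and linearly independent $x_i\in N$. The $x_i$ form a linearly separable set.

Apply Theorem 1 to this set, with empty core and with the current weight as the initial weight. It gives a constant $K$ such that, from any weight of the run, at most $K$ updates with the $x_i$ lead to $\langle w,x_i\rangle>0$ for all $i$. At that point $\langle w,x\rangle<0$.

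So, whatever the past, $x$ is used within the next $K+1$ tests with probability at least $\pi^{K+1}$. It is therefore used infinitely often almost surely. □

## 7 Concluding Remarks

The perceptron learns the separable part of a training set at Novikoff's rate $1/\gamma^2$. The non-separable vectors change the leading constant from $R^2$ to exactly $R^2+g$, which is at most $R^2+2RM$.

Three questions remain open. We do not know how hard it is to compute $g$ for a given core. The bounds of Theorem 3 agree to within $2^{o(d)}$ along powers of two, but only to within $2^{O(d)}$ in general. Finally, our results count the updates on separable vectors and do not bound the time at which the last one occurs.
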